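# Stochastic optimization with a nonconvex structure at any condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization when the minimizer is known to lie in an arbitrary closed set, which can be accessed only through Euclidean projections. Existing global guarantees in this model require the condition number $\kappa$ of the objective to be below a small numerical constant. We remove this restriction. For a set of local Gaussian width $w$, a multistage method converges linearly down to the noise level. Up to logarithmic factors, in generalized linear regression and in derivative-free optimization it uses $\kappa w^2$ observations and $\kappa$ projections.

For linear regression with Gaussian regressors of unknown covariance we find the exact worst-case threshold. A damped projected gradient method recovers the signal from $(2+\epsilon)\kappa w^2$ observations, whereas with $(2-\epsilon)\kappa w^2$ observations every algorithm needs exponentially many projections. We also show that order $\kappa$ projections remain necessary far above this threshold.

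## 1 Introduction

The subject of this paper is the problem
$$
g_*=\min_{x\in\mathbf R^n} g(x), \tag{1}
$$
where $g$ is convex, has an $L$-Lipschitz gradient, and grows quadratically with modulus $\mu$ away from its minimizer $x_*$. Only noisy information about $g$ is available, and the number of observations may be far smaller than $n$. In exchange, we know that $x_*$ belongs to a closed set $\mathcal K$, and we have a routine $\Pi$ which returns a nearest point of $\mathcal K$. The set need not be convex. It may be a union of subspaces, a codebook, or the range of a generative model [8].

The basic example is the regression model
$$
\eta_i=\langle\phi_i,x_*\rangle+\sigma\xi_i,\qquad i=1,\dots,N, \tag{2}
$$
with regressors whose unknown covariance satisfies $\mu I\preceq\Sigma\preceq LI$. Here $g(x)-g_*=\frac12\|x-x_*\|_\Sigma^2$, where $\|h\|_\Sigma^2=h^T\Sigma h$. Correlated features make the condition number $\kappa=L/\mu$ large.

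The standard way to use $\Pi$ is projected gradient descent. For isotropic regressors it recovers $x_*$ once $N$ exceeds a multiple of the squared Gaussian width of the model [26]. Beyond isotropy, its global guarantees for general unions of subspaces [4, 7] and generative models [14, 27] require a restricted condition number below a numerical constant, which is $2$ in [14]. Guarantees based on the curvature of $\mathcal K$ are local [6]. The related results for denoisers and probabilistic priors [17, 22, 24] concern isotropic or nearly isometric measurements.

Some restriction is necessary for this method. Take $g(x)=\frac12(x_1^2+\kappa x_2^2)$ and $\mathcal K=\{0,z_+,z_-\}$ with $z_\pm=(1,\pm\kappa^{-1/2})$. A gradient step of length $s$ from $z_+$ or $z_-$ gives a point $y$ with
$$
\|y\|^2-\min_\pm\|y-z_\pm\|^2=1-\kappa^{-1}-2s+2|s-\kappa^{-1}|\ \ge\ 1-3/\kappa .
$$
For $\kappa>3$ the method therefore never reaches $x_*=0$, whatever the stepsizes.

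For sparse vectors and low rank matrices, arbitrary $\kappa$ can be handled. One may project onto a model of larger sparsity [16, 23], or restart a Mirror Descent algorithm adapted to the $\ell_1$ or nuclear norm [2, 18]. The first remedy needs a family of larger models with nearly nonexpansive projections, and the second needs a tractable norm tied to the model. A general set $\mathcal K$ supplies neither. This leaves open whether projections onto $\mathcal K$ alone permit recovery from few observations at every condition number, and at what cost.

We answer this question as follows. Let $w$ be the Gaussian width of the set of directions from $x_*$ to $\mathcal K$. For finite $\mathcal K$ one has $w^2\le2\ln|\mathcal K|$.

- For problem (1) with a general stochastic oracle, we give a multistage algorithm which works for every $\mathcal K$ and every $\kappa$ (Theorem 2.1). In model (2) with sub-Gaussian regressors, it attains accuracy $r$ from $\kappa w^2(1+\sigma^2/(\mu r^2))$ observations and $\kappa$ projections, up to logarithmic factors.
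- For Gaussian regressors and large $w$, a sample of size $(2+\epsilon)\kappa w^2$ suffices for linear convergence to prediction error $O_\epsilon(\sigma^2\kappa w^2/N)$ (Theorem 3.1).
- The factor $\kappa$ and the constant $2$ cannot be improved by any algorithm making subexponentially many projections, and neither can the order of the error (Theorem 4.1). The number of projections must also grow linearly in $\kappa$, so there is no acceleration to $\sqrt\kappa$ (Theorem 4.2).

Section 2 treats the general problem. Section 3 applies it to regression and derivative-free optimization, and gives the sharp result for Gaussian regressors. Section 4 contains the lower bounds. All proofs are in the appendix.

## 2 Structured solutions to stochastic optimization problems

### 2.1 Problem statement

Throughout, $\|\cdot\|$ is the Euclidean norm and $\gamma\sim\mathcal N(0,I_n)$. The letters $c,C$ stand for positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We assume that $g$ is convex and that for all $x,x'\in\mathbf R^n$
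$$
\|\nabla g(x)-\nabla g(x')\|\le L\|x-x'\|,\qquad g(x)-g_*\ge\tfrac\mu2\|x-x_*\|^2. \tag{3}
$$

Call a random vector $\zeta$ *dominated with variance $v$* if there is a random variable $S\ge0$, independent of $\gamma$, such that $\mathbf ES^2\le v$ and
$$
\mathbf EF(\zeta)\le\mathbf EF(S\gamma)\quad\text{for all convex }F:\mathbf R^n\to\mathbf R.
$$
When queried at $x$, the stochastic oracle returns a vector $G(x,\omega)$, using a fresh independent $\omega$.

**Assumption [A].** *The mean $\bar G(x)=\mathbf EG(x,\omega)$ satisfies $\|\bar G(x)-\nabla g(x)\|\le\beta$, and $G(x,\omega)-\bar G(x)$ is dominated with variance*
$$
\nu\,[g(x)-g_*]+\varsigma^2. \tag{4}
$$

**Remarks.** The variance bound (4), and its use together with restarts to obtain linear convergence, come from Juditsky, Kulunchakov and Tsyntseus [18], where the noise is measured in the dual of a sparsity-inducing norm. Domination takes the place of that norm here.

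Sub-Gaussian noise is dominated by a theorem of van Handel [29], which strengthens Talagrand's comparison theorem:

> If $\zeta$ is centered and $\mathrm{Prob}\{|\langle u,\zeta\rangle|>t\}\le2e^{-t^2/2}$ for all unit $u$ and all $t\ge0$, then $\mathbf EF(\zeta)\le\mathbf EF(C\gamma)$ for all convex $F$.

We use this theorem only in Propositions 3.1 and 3.2. The random scale $S$ also allows heavy tails.

**Structure of the solution.** We assume that $x_*\in\mathcal K$ and that we can evaluate a measurable selection $\Pi(y)\in\operatorname{Argmin}_{z\in\mathcal K}\|z-y\|$. For $r\ge0$ put, with $0/0=0$,
$$
\mathcal T_r=\Big\{\frac{z-x_*}{\sqrt{\|z-x_*\|^2+r^2}}:\ z\in\mathcal K\Big\},\qquad w_r=\mathbf E\sup_{u\in\mathcal T_r}\langle\gamma,u\rangle .
$$
The set $\mathcal T_r$ contains the origin and lies in the unit ball. Standard bounds on Gaussian suprema give the following examples.

1. If $\mathcal K$ is finite, then $w_r^2\le2\ln|\mathcal K|$.
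2. If $\mathcal K$ lies in a union of $M$ affine subspaces of dimension $k\ge1$, then $w_r^2\lesssim k+\ln M$. This covers structured sparsity and ranges of ReLU networks.
3. If $\mathcal K$ is the image of the unit ball of $\mathbf R^k$ under a $\Lambda$-Lipschitz map, then $\mathcal T_r$ is a $(\Lambda/r)$-Lipschitz image of that ball. Dudley's bound gives $w_r^2\lesssim k\ln(2+\Lambda/r)$.

Our iterates are means of finitely supported distributions $\pi$ on $\mathcal K$. For such a mean $x$, the Cauchy–Schwarz inequality and $0\in\mathcal T_r$ imply
$$
x-x_*\in s\cdot\operatorname{conv}\mathcal T_r,\qquad s^2=\mathbf E_{z\sim\pi}\|z-x_*\|^2+r^2. \tag{5}
$$

### 2.2 Perturbed Conditional Gradient algorithm

Suppose we know $x_0$ and $R$ such that $\|x_0-x_*\|\le R$. Consider the set
$$
X=\big\{\mathbf E_{z\sim\pi}z:\ \pi\text{ finitely supported on }\mathcal K,\ \ \mathbf E_{z\sim\pi}\|z-x_0\|^2\le4R^2\big\}.
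$$
It is convex, contains $x_*$, and lies within distance $2R$ of $x_0$. By (5), when $r\le R$,
$$
\mathbf E\sup_{y\in X}\langle\gamma,y-x_*\rangle\le w_r\sqrt{9R^2+r^2}\le4w_rR. \tag{6}
$$
Projections onto $\mathcal K$ allow us to maximize linear forms over $X$.

**Lemma 2.1.** *Given $\theta\in\mathbf R^n$ and an integer $B\ge0$, one can compute with $B+1$ projections a point $\mathrm{Lin}(\theta)\in X$ such that*
$$
\langle\theta,\mathrm{Lin}(\theta)\rangle\ge\sup_{y\in X}\langle\theta,y\rangle-2^{2-B}R\|\theta\| .
$$

Set $\theta_0=0$. For $t=1,\dots,T$, let $G_t$ be the average of $b$ oracle answers at $x_{t-1}$, draw an independent $\gamma_t\sim\mathcal N(0,I_n)$, and put
$$
\theta_t=\theta_{t-1}-tG_t,\qquad y_t=\mathrm{Lin}(\theta_t+a\gamma_t),\qquad x_t=x_{t-1}+\tfrac2{t+1}(y_t-x_{t-1}). \tag{7}
$$
This recursion combines the Conditional Gradient method with averaged gradients [21] and the perturbed leader [1, 19]; see also [13]. Its useful feature here is that the perturbation absorbs the gradient noise at a cost governed by the width (6).

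Given $W\ge\max\{1,w_r\}$, we put $c_0=10^{-5}$ and choose
$$
T=\Big\lceil\frac\kappa{c_0}\Big\rceil,\quad a=\frac{c_0\mu RT^2}W,\quad b=1+\Big\lfloor\frac{W^2}{c_0^2T}\Big(\frac\nu\mu+\frac{\varsigma^2}{\mu^2R^2}\Big)\Big\rfloor,\quad B=\lceil\log_2(T^2\sqrt n)\rceil . \tag{8}
$$

**Proposition 2.1.** *Let Assumption A hold with $\beta\le c_0\mu R$, and let $\|x_0-x_*\|\le R$ and $r\le R$. Then recursion (7) with parameters (8) satisfies*
$$
\mathbf Eg(x_T)-g_*\le\mu R^2/288 .
$$

### 2.3 Multistage algorithm

Each stage halves the radius and moves the center of $X$. To make a stage reliable we use the median rule of [15, 25].

**Algorithm 1.**

*Initialization.* We are given $\hat x_0$ and $R_0$ with $\|\hat x_0-x_*\|\le R_0$, an accuracy $r\in(0,R_0)$, a confidence parameter $\delta\in(0,\frac12]$, and $W\ge\max\{1,w_r\}$. Put $m=\lceil\log_2(R_0/r)\rceil$ and $R_k=2^{-k}R_0$.

*Stage $k=1,\dots,m$.* Make $J_k=\lceil8\ln(2(m-k+1)^2/\delta)\rceil$ independent runs of (7)–(8) with $x_0=\hat x_{k-1}$ and $R=R_{k-1}$. For each output, find the smallest ball centered at it which contains more than half of the outputs. Let $\hat x_k$ be an output for which this ball has the least radius.

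*Output.* Return $\hat x_m$.

**Theorem 2.1.** *Let (3) and Assumption A hold with $\beta\le c_0\mu r$, and let $\mathcal K$ be any closed set containing $x_*$. Then $\|\hat x_m-x_*\|\le r$ with probability at least $1-\delta$. The number $N$ of oracle calls and the number $Q$ of projections satisfy*
$$
N\lesssim\Big(\kappa+\frac{\nu W^2}\mu\Big)m\ln\frac m\delta+\frac{\varsigma^2W^2}{\mu^2r^2}\ln\frac1\delta,\qquad Q\lesssim\kappa\ln(2\kappa n)\,m\ln\frac m\delta . \tag{9}
$$

**Remark.** If an estimate belonging to $\mathcal K$ is required, one can return $\Pi(\hat x_m)$. This at most doubles the Euclidean error.

## 3 Applications

### 3.1 Generalized linear regression

Consider independent observations $\eta_i=\mathfrak u(\langle\phi_i,x_*\rangle)+\sigma\xi_i$. The known function $\mathfrak u$ has all difference quotients in $[\underline\ell,\overline\ell]$, with $\underline\ell>0$. The noise is independent of the regressor, with $\mathbf E\xi=0$ and $\mathbf E\xi^2\le1$. The covariance $\Sigma$ of $\phi$ has spectrum in $[\lambda_-,\lambda_+]$, and for some $\varkappa\ge1$
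$$
\mathbf Ee^{\langle y,\phi\rangle}\le e^{\varkappa\|y\|_\Sigma^2/2}\quad\text{for all }y\in\mathbf R^n.
$$
As in [18], we use the oracle $G(x,\omega)=[\mathfrak u(\langle\phi,x\rangle)-\eta]\phi$. Put $\kappa_\Sigma=\lambda_+/\lambda_-$.

**Proposition 3.1.** *In this model, Algorithm 1 attains $\|\hat x_m-x_*\|\le r$ with probability at least $1-\delta$ in one pass over*
$$
N\lesssim\kappa_\Sigma W^2\Big[\frac{\varkappa^2\overline\ell^{\,2}}{\underline\ell^2}\,m\ln\frac m\delta+\frac{\varkappa\sigma^2}{\underline\ell^2\lambda_-r^2}\ln\frac1\delta\Big]
$$
*observations.*

### 3.2 Derivative-free optimization

Now suppose that we can compute values of $g$ but not its gradient. We use the oracle
$$
G(x,\gamma)=\tau^{-1}[g(x+\tau\gamma)-g(x)]\gamma,\qquad\tau=c_0r/(\kappa n).
$$

**Proposition 3.2.** *For every convex $g$ satisfying (3) with $x_*\in\mathcal K$, Algorithm 1 attains $\|\hat x_m-x_*\|\le r$ with probability at least $1-\delta$ from $O(\kappa W^2m\ln(m/\delta))$ values of $g$.*

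Only the minimizer has to be structured. The sparse derivative-free methods of [5, 30] also impose sparsity on the gradients.

### 3.3 Linear regression with Gaussian regressors

In linear regression we can reuse the sample. This removes the logarithmic factors from the sample size and gives the exact constant. Let
$$
\eta=\Phi x_*+\xi+e,
$$
where the $N$ rows of $\Phi$ are independent $\mathcal N(0,\Sigma)$ vectors and $\mu I\preceq\Sigma\preceq LI$. The noise $\xi$ is independent of $\Phi$, and we write $\hat\sigma^2=\|\xi\|^2/N$. The vector $e$ is arbitrary and may depend on $\Phi$. In particular, a signal $x^\circ\notin\mathcal K$ is covered by fixing any $x_*\in\mathcal K$ and taking $e=\Phi(x^\circ-x_*)$.

Here we also allow inexact projections. We require only that $\Pi(y)\in\mathcal K$ and, for some $\tau\ge0$,
$$
\|\Pi(y)-y\|^2\le\|x_*-y\|^2+\tau^2. \tag{10}
$$

**Algorithm 2.** Let $\hat g(x)=\frac1{2N}\|\eta-\Phi x\|^2$. Given $\epsilon\in(0,1]$, put $\lambda=\epsilon^2\mu/3600$ and $\alpha=\epsilon\lambda/(480L)$. Starting from any $x_0\in\mathcal K$, iterate
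$$
z_k=\Pi\big(x_k-\lambda^{-1}\nabla\hat g(x_k)\big),\qquad x_{k+1}=x_k+\alpha(z_k-x_k). \tag{11}
$$

Updates of this form were used in [3, 11] to speed up the Frank–Wolfe method on convex domains. The linear rates in those works rest on strong convexity or quadratic growth of the objective over the domain. We have no such property for $\hat g$ on $\operatorname{conv}\mathcal K$, which may be all of $\mathbf R^n$.

**Theorem 3.1.** *Let $r\ge0$, $t\ge1$ and $W=w_r+t$. Suppose that*
$$
\sqrt N\ge\sqrt{(2+\epsilon)\kappa}\;W+t+1. \tag{12}
$$
*Then, with probability at least $1-6e^{-t^2/2}$, for all $k\ge0$,*
$$
\|x_k-x_*\|_\Sigma^2\lesssim\epsilon^{-6}\Big[\hat g(x_0)\exp\Big\{-\frac{c\epsilon^4k}\kappa\Big\}+\frac{\hat\sigma^2\kappa W^2}N+\frac{\|e\|^2}N+\mu(r^2+\tau^2)\Big]. \tag{13}
$$

**Remark.** The algorithm needs neither the width nor the noise level. With noiseless data and $r=\tau=0$, it converges linearly to $x_*$ on a fixed sample. When $t=o(w_0)$, that sample has size $(2+\epsilon+o(1))\kappa w_0^2$.

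The constant $2$ has a simple origin. The iterate $x_k$ is the mean of a distribution on $\mathcal K$ with some variance $v_k$. The proof tracks $\hat g(x_k)$ plus a multiple of $v_k$, a penalty related to the quadratic envelope of [10]. In the noiseless case, this quantity can stop decreasing only when $v_k$ is at most about $\|x_k-x_*\|^2$. But then (5) holds with $s^2$ at most about $2\|x_k-x_*\|^2$, so passing from $\mathcal K$ to mixtures only doubles the squared width.

## 4 Lower bounds

Consider model (2) with $\phi_i\sim\mathcal N(0,\Sigma)$ and independent $\xi_i\sim\mathcal N(0,1)$. An algorithm receives the observations and the numerical parameters of the problem, but not $\Sigma$. It accesses $\mathcal K$ only through exact projections of adaptively chosen points. It may be randomized, and its computation is otherwise unrestricted.

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there is $D_0$ with the following property. Let $D\ge D_0$, $\kappa\ge1$ and $D(N+D)\le n\le e^{\sqrt D}$. Let $\rho>0$ and $\sigma\ge0$ satisfy*
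$$
\frac{N\rho^2}{\rho^2+\sigma^2}\le(2-\epsilon)\kappa D. \tag{14}
$$
*For every algorithm making at most $\exp\{\epsilon^2D/300\}$ projections, there are a finite set $\mathcal K$, a point $x_*\in\mathcal K$ and a covariance $I\preceq\Sigma\preceq\kappa I$, with $\|x_*\|=\rho$ and $w_0^2\le D$, such that the output satisfies*
$$
\mathrm{Prob}\{\|\hat x-x_*\|\ge0.9\rho\}\ge0.9 .
$$

With $\sigma=0$, Theorems 3.1 and 4.1 place the threshold for sets of squared width at most $D$ at $N=2\kappa D$. With $\sigma>0$, the choice $\rho^2=(2-\epsilon)\sigma^2\kappa D/N$ shows that the statistical term of (13) has the right order. Condition (14) also shows that, for linear activation and Gaussian regressors, both terms in Proposition 3.1 are necessary up to logarithmic factors.

The obstruction is computational. On the sets constructed in the proof, exhaustive search identifies $x_*$ from one noiseless observation.

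**Theorem 4.2.** *Fix an integer $k\ge1$. Let $n$ be large enough, $N\le n^{1/3}$ and $\sigma=0$. For every algorithm making at most $k$ projections, there are a finite set $\mathcal K$, a unit vector $x_*\in\mathcal K$ with $w_0^2\le7\ln n$, and a covariance of condition number at most $54k$, such that*
$$
\mathrm{Prob}\{\|\hat x-x_*\|\ge0.9\}\ge0.9 .
$$

**Remark.** Both constructions hide the signal in a direction of low variance. Such negatively spiked designs underlie the conditional hardness results for sparse regression in [9, 20]. Revealing a random frame one vector at a time is a standard device in oracle complexity, see [25, 31]. The lower bounds are worst-case over $\mathcal K$ and use the fact that $\Sigma$ is unknown. We make no claim about known $\Sigma$, or about the logarithmic factors in (9).

## A Proofs

### A.1 Proof of Lemma 2.1

If $\theta=0$, return $\Pi(x_0)$. Otherwise, for $\lambda>0$ put
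$$
z_\lambda=\Pi(x_0+\theta/\lambda),\qquad d_\lambda=\|z_\lambda-x_0\|^2-4R^2 .
$$
The point $z_\lambda$ maximizes $\langle\theta,z\rangle-\frac\lambda2\|z-x_0\|^2$ over $\mathcal K$. Averaging over the distributions which define $X$ gives
$$
\sup_{y\in X}\langle\theta,y\rangle\le\langle\theta,z_\lambda\rangle-\lambda d_\lambda/2. \tag{15}
$$
Comparing $z_\lambda$ with $x_*$ gives $\|z_\lambda-x_0\|\le R+2\|\theta\|/\lambda$. Hence $d_\lambda\le0$ at $\lambda=2\|\theta\|/R$.

Start from $[\lambda',\lambda'']=[0,2\|\theta\|/R]$ and bisect $B$ times. The midpoint $\lambda$ replaces $\lambda'$ if $d_\lambda>0$, and replaces $\lambda''$ otherwise.

If $\lambda'=0$ at the end, return $z_{\lambda''}\in X$. By (15), its error is at most $2R^2\lambda''$.

Otherwise choose $p\in[0,1]$ with $pd_{\lambda'}+(1-p)d_{\lambda''}=0$, and return $pz_{\lambda'}+(1-p)z_{\lambda''}\in X$. Averaging (15) with the same weights bounds the error by $\frac12(1-p)|d_{\lambda''}|(\lambda''-\lambda')$.

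In both cases the error is at most $2R^2(\lambda''-\lambda')=2^{2-B}R\|\theta\|$. $\square$

If the premise $\|x_0-x_*\|\le R$ fails and the initial $d_{\lambda''}$ is positive, we let the routine return $z_{\lambda''}$. Thus Algorithm 1 is always well defined.

### A.2 Proof of Proposition 2.1

**1°.** Let
$$
H(\theta)=\sup_{y\in X}\langle\theta,y-x_*\rangle,\qquad\bar w=\mathbf EH(\gamma),\qquad\Psi(\theta)=\mathbf EH(\theta+a\gamma).
$$
The function $H$ is nonnegative and sublinear, so $\Psi$ is nonnegative and convex, with $\Psi(0)=a\bar w$. If $\zeta$ is dominated with variance $v$, then
$$
\mathbf E\Psi(\theta+\zeta)\le\mathbf EH\big(\theta+\sqrt{a^2+S^2}\,\gamma\big)\le\Psi(\theta)+\bar w\,\mathbf E\big[\sqrt{a^2+S^2}-a\big]\le\Psi(\theta)+\frac{\bar wv}{2a}. \tag{16}
$$

Write $G_t=\bar G_t+\zeta_t$ with $\bar G_t=\bar G(x_{t-1})$. A sum of independent dominated vectors is dominated with the sum of their variances, as one sees by replacing the summands one at a time. Hence, given the past, $\pm\zeta_t$ is dominated with variance $(\nu[g(x_{t-1})-g_*]+\varsigma^2)/b$.

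**2°.** Since $y_t\in X$, Lemma 2.1 gives
$$
\begin{aligned}
t\langle\bar G_t,y_t-x_*\rangle&=\langle\theta_{t-1}-t\zeta_t+a\gamma_t,\,y_t-x_*\rangle-\langle\theta_t+a\gamma_t,\,y_t-x_*\rangle\\
&\le H(\theta_{t-1}-t\zeta_t+a\gamma_t)-H(\theta_t+a\gamma_t)+2^{2-B}R\|\theta_t+a\gamma_t\|.
\end{aligned}
$$
Put $\Delta_t=\mathbf Eg(x_t)-g_*$ and $e_t=2^{2-B}R\,\mathbf E\|\theta_t+a\gamma_t\|$. Taking expectations and using (16), we obtain
$$
t\,\mathbf E\langle\bar G_t,y_t-x_*\rangle\le\mathbf E\Psi(\theta_{t-1})-\mathbf E\Psi(\theta_t)+\frac{\bar wt^2(\nu\Delta_{t-1}+\varsigma^2)}{2ab}+e_t. \tag{17}
$$

**3°.** All $x_t$ and $y_t$ lie within $2R$ of $x_0$, and hence within $3R$ of $x_*$. With $\alpha_t=2/(t+1)$, smoothness and convexity give
$$
g(x_t)-g_*\le(1-\alpha_t)[g(x_{t-1})-g_*]+\alpha_t\langle\nabla g(x_{t-1}),y_t-x_*\rangle+8L\alpha_t^2R^2 .
$$
Multiplying by $A_t=t(t+1)/2$, we get
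$$
A_t\Delta_t\le A_{t-1}\Delta_{t-1}+t\,\mathbf E\langle\bar G_t,y_t-x_*\rangle+3t\beta R+16LR^2 .
$$
Let $U=\max\{\Delta_0,A_1\Delta_1,\dots,A_T\Delta_T\}$. Then $t^2\Delta_{t-1}\le4U$ for $1\le t\le T$, and $\Delta_0\le LR^2/2$. Summing the last display up to any index and using (17) yields
$$
U\le a\bar w+\frac{2\bar w\nu T}{ab}U+\frac{\bar w\varsigma^2T^3}{2ab}+3\beta RT^2+16LR^2T+\sum_{t\le T}e_t. \tag{18}
$$

**4°.** By (6) and (8),
$$
\bar w\le4WR,\qquad L\le c_0\mu T,\qquad\frac\nu b\le\frac{c_0^2\mu T}{W^2},\qquad\frac{\varsigma^2}b\le\frac{c_0^2\mu^2R^2T}{W^2}.
$$
Put $Z=c_0\mu R^2T^2$. The first five terms on the right of (18) are at most $4Z$, $8c_0U$, $2Z$, $3Z$ and $16Z$, respectively. For the last term, note that
$$
\|\bar G_t\|\le3LR+\beta\le4c_0\mu RT,\qquad\mathbf E\|\zeta_t\|^2\le\frac nb\Big(\frac92\nu LR^2+\varsigma^2\Big)\le n(c_0\mu RT)^2 .
$$
Therefore $\mathbf E\|\theta_t+a\gamma_t\|\le6c_0\mu RT^3\sqrt n$, and the choice of $B$ gives $\sum_te_t\le24Z$.

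It follows that $U\le98Z$. Thus $\Delta_T\le2U/T^2\le196c_0\mu R^2\le\mu R^2/288$. $\square$

### A.3 Proof of Theorem 2.1

For $k\le m$ we have $R_{k-1}\ge2^{m-k}r\ge r$. Condition on the earlier stages and suppose that $\|\hat x_{k-1}-x_*\|\le R_{k-1}$.

Call an output of stage $k$ good if it is within $R_{k-1}/6$ of $x_*$. By Proposition 2.1, (3) and Markov's inequality, each output is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good except with probability
$$
e^{-J_k/8}\le\frac{\delta}{2(m-k+1)^2}.
$$
On this event the selected ball has radius at most $R_{k-1}/3$ and contains a good output. Hence $\|\hat x_k-x_*\|\le R_{k-1}/2=R_k$. The failure probabilities sum to less than $\delta$, and $R_m\le r$.

Stage $k$ makes at most $J_kT(B+1)$ projections. Its number of oracle calls is
$$
J_kTb\lesssim J_k\Big(\kappa+\frac{\nu W^2}\mu+4^{k-m}\frac{\varsigma^2W^2}{\mu^2r^2}\Big).
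$$
Since $\sum_kJ_k\lesssim m\ln(m/\delta)$ and $\sum_k4^{k-m}J_k\lesssim\ln(1/\delta)$, we obtain (9). $\square$

### A.4 Proofs for Sections 3.1 and 3.2

**Lemma A.1.** *Suppose that $\mathbf Ee^{\langle y,\phi\rangle}\le e^{\Lambda\|y\|^2/2}$ for all $y$, and let $\rho$ be a scalar random variable, possibly dependent on $\phi$. Then $\rho\phi-\mathbf E\rho\phi$ is dominated with variance $C\Lambda(\mathbf E\rho^4)^{1/2}$. If $\rho$ is independent of $\phi$, it is dominated with variance $C\Lambda\mathbf E\rho^2$.*

**Proof.** The independent case follows from the theorem of [29] by conditioning on $\rho$.

In the general case, normalize so that $\mathbf E\rho^4=\Lambda=1$. Let $\varepsilon$ be an independent random sign. Symmetrization gives $\mathbf EF(\rho\phi-\mathbf E\rho\phi)\le\mathbf EF(2\varepsilon\rho\phi)$ for convex $F$.

Let $\mathcal A_0=\{|\rho|\le1\}$ and $\mathcal A_j=\{2^{j-1}<|\rho|\le2^j\}$ for $j\ge1$. Their probabilities satisfy $p_j\le16^{1-j}$. Given $\mathcal A_j$, the vector $2\varepsilon\rho\phi$ is symmetric, and for unit $u$
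$$
\mathrm{Prob}\{|\langle u,2\varepsilon\rho\phi\rangle|>2^{j+1}t\mid\mathcal A_j\}\le\min\Big\{1,\frac2{p_j}e^{-t^2/2}\Big\}\le2\exp\Big\{-\frac{t^2}{2\log_2(2/p_j)}\Big\}.
$$
Apply [29] on each $\mathcal A_j$ of positive probability. This gives domination with a scale $S$ satisfying
$$
\mathbf ES^2\lesssim\sum_j4^jp_j\log_2(2/p_j)\lesssim\sum_j4^jp_j^{3/4}\lesssim1.\qquad\square
$$

**Proof of Proposition 3.1.** Let $\mathfrak v'=\mathfrak u$ and $g(x)=\mathbf E[\mathfrak v(\langle\phi,x\rangle)-\eta\langle\phi,x\rangle]$. This function is convex, the oracle is unbiased, and $\nabla g(x_*)=0$. Moreover, $g(x)-g_*\ge\frac12\underline\ell\|x-x_*\|_\Sigma^2$. Thus (3) holds with $\mu=\underline\ell\lambda_-$ and $L=\overline\ell\lambda_+$.

We have $G=\rho\phi-\sigma\xi\phi$ with $|\rho|\le\overline\ell\,|\langle\phi,x-x_*\rangle|$. Hence $(\mathbf E\rho^4)^{1/2}\lesssim\varkappa\overline\ell^{\,2}\|x-x_*\|_\Sigma^2$.

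By the inequality $F(\zeta_1+\zeta_2)\le\frac12F(2\zeta_1)+\frac12F(2\zeta_2)$, a sum of two dominated vectors, independent or not, is dominated with twice the sum of their variances. Lemma A.1 with $\Lambda=\varkappa\lambda_+$ therefore gives Assumption A with
$$
\nu\lesssim\varkappa^2\lambda_+\overline\ell^{\,2}/\underline\ell,\qquad\varsigma^2\lesssim\varkappa\lambda_+\sigma^2 .
$$
Substitute these into (9). $\square$

**Proof of Proposition 3.2.** Gaussian integration by parts gives $\bar G(x)=\mathbf E\nabla g(x+\tau\gamma)$. So we may take $\beta=L\tau\sqrt n\le c_0\mu r$.

The difference quotient $\rho$ satisfies $|\rho-\langle\nabla g(x),\gamma\rangle|\le L\tau\|\gamma\|^2/2$. Consequently
$$
(\mathbf E\rho^4)^{1/2}\lesssim\|\nabla g(x)\|^2+L^2\tau^2n^2\lesssim L[g(x)-g_*]+\mu^2r^2 .
$$
By Lemma A.1, Assumption A holds with $\nu\lesssim L$ and $\varsigma^2\lesssim\mu^2r^2$. Apply (9). $\square$

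### A.5 Proof of Theorem 3.1

We use Gordon's inequality [12] in the following form, a special case of the min-max comparison in [28]. Let $\Gamma$ be an $N\times n$ standard Gaussian matrix, and let $\gamma'\sim\mathcal N(0,I_N)$ be independent of $\gamma$. For compact $Y\subset\mathbf R^n$, continuous $f$ and real $z$,
$$
\mathrm{Prob}\Big\{\min_{y\in Y}\big[\|\Gamma y\|+f(y)\big]<z\Big\}\le2\,\mathrm{Prob}\Big\{\min_{y\in Y}\big[\|\gamma'\|\|y\|+\langle\gamma,y\rangle+f(y)\big]\le z\Big\}.
$$

**1°.** Let $\mathcal C$ be the closed convex hull of $\mathcal T_r$, and put $q(h)=\|\Phi h\|^2/N$. We first show that, with probability at least $1-6e^{-t^2/2}$, for all $s\ge0$ and $h\in s\,\mathcal C$,
$$
\sqrt{q(h)}\ge\tfrac25\Big(\|h\|_\Sigma-s\sqrt{\tfrac\mu{2+\epsilon}}\Big),\qquad q(h)\le4Ls^2,\qquad\frac{\langle\Phi h,\xi\rangle}N\le s\hat\sigma W\sqrt{\frac LN}. \tag{19}
$$
By homogeneity it suffices to take $s=1$. Write $\Phi=\Gamma\Sigma^{1/2}$ and $Y=\Sigma^{1/2}\mathcal C$. The set $Y$ lies in the ball of radius $\sqrt L$, and its Gaussian width is at most $\sqrt Lw_r$ by the Sudakov–Fernique inequality. Gaussian concentration gives
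$$
\mathrm{Prob}\Big\{\sup_{y\in Y}\langle\gamma,y\rangle\ge\sqrt LW\Big\}\le e^{-t^2/2}.
$$
Conditioning on $\xi$ gives the third bound in (19), with failure probability at most $e^{-t^2/2}$.

Chevet's inequality gives $\mathbf E\sup_{y\in Y}\|\Gamma y\|\le\sqrt L(\sqrt N+w_r)$. Since $W\le\sqrt N$, concentration gives the second bound with the same failure probability.

For the first bound, put $A=\sqrt N-t-1$, so that $\mathrm{Prob}\{\|\gamma'\|<A\}\le e^{-t^2/2}$. Gordon's inequality with $f(y)=-A\|y\|$ shows that, except with probability $4e^{-t^2/2}$,
$$
\|\Phi h\|\ge A\|h\|_\Sigma-\sqrt LW\quad\text{for all }h\in\mathcal C .
$$
By (12), $\sqrt LW\le A\sqrt{\mu/(2+\epsilon)}$. Also $A\ge\sqrt2\,t$ and $t+1\le2t$, so $A/\sqrt N\ge2/5$. This proves (19). The rest of the proof is deterministic.

**2°.** Let $\pi_0$ be the unit mass at $x_0$, and let $\pi_{k+1}$ be the mixture of $\pi_k$ and the unit mass at $z_k$ with weights $1-\alpha$ and $\alpha$. The mean of $\pi_k$ is $x_k$. Its variance $v_k=\mathbf E_{z\sim\pi_k}\|z-x_k\|^2$ satisfies
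$$
v_0=0,\qquad v_{k+1}=(1-\alpha)v_k+\alpha(1-\alpha)\|z_k-x_k\|^2. \tag{20}
$$
Fix $k$ and write
$$
h=x_k-x_*,\qquad\bar v=v_k+r^2,\qquad s^2=\|h\|^2+\bar v,\qquad q=q(h).
$$
By (5), $h\in s\,\mathcal C$. The main step is the inequality
$$
\frac q4+\frac\lambda2\big(\bar v-\|h\|^2\big)\ge\frac{\epsilon\lambda s^2}{10}. \tag{21}
$$
If $\bar v\ge(1+\epsilon/2)\|h\|^2$, then $\bar v-\|h\|^2\ge\frac\epsilon{4+\epsilon}s^2$, which implies (21). Otherwise $s^2\le(2+\epsilon/2)\|h\|^2$, and (19) gives
$$
\sqrt q\ge\tfrac25\sqrt\mu\,\|h\|\Big(1-\sqrt{\tfrac{2+\epsilon/2}{2+\epsilon}}\Big)\ge\frac{\epsilon\sqrt\mu\,\|h\|}{30}.
$$
Then $q\ge4\lambda\|h\|^2$, so the left side of (21) is at least $\lambda s^2/2$.

**3°.** Put $\ell=\langle\Phi h,\xi+e\rangle/N$. Then
$$
\hat g(x_k)-\hat g(x_*)=q/2-\ell,\qquad\langle\nabla\hat g(x_k),h\rangle=q-\ell .
$$
By (19) and Young's inequality,
$$
\ell\le\frac q4+\frac{\epsilon\lambda s^2}{80}+E_0,\qquad E_0=\frac{20\hat\sigma^2LW^2}{\epsilon\lambda N}+\frac{\|e\|^2}N. \tag{22}
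$$
Set $E=E_0+\frac\lambda2(r^2+\tau^2)$ and $\lambda'=(1-\epsilon/10)\lambda$, and define
$$
P_k=\hat g(x_k)-\hat g(x_*)+\tfrac{\lambda'}2v_k .
$$

**4°.** Let $d=z_k-x_k$. Applying the second bound of (19) to $z_k-x_*$ and to $h$, we get
$$
q(d)\le8L\big(\|z_k-x_*\|^2+r^2+s^2\big)\le16L\|d\|^2+24Ls^2 .
$$
Together with (20), this gives
$$
P_{k+1}-P_k\le\alpha\Big[\langle\nabla\hat g(x_k),d\rangle+\big(\tfrac{\lambda'}2+8\alpha L\big)\|d\|^2+12\alpha Ls^2-\tfrac{\lambda'}2v_k\Big].
$$
Our choice of $\alpha$ ensures that $\frac{\lambda'}2+8\alpha L\le\frac\lambda2$ and $12\alpha L=\epsilon\lambda/40$. Expanding the squares in (10) gives
$$
\langle\nabla\hat g(x_k),d\rangle+\tfrac\lambda2\|d\|^2\le-(q-\ell)+\tfrac\lambda2\big(\|h\|^2+\tau^2\big).
$$
Finally, $\frac{\lambda'}2v_k\ge\frac\lambda2(\bar v-r^2)-\epsilon\lambda s^2/20$. Combining these bounds with (21), we obtain $P_{k+1}\le P_k-\alpha\mathcal D_k$, where
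$$
\mathcal D_k=\tfrac34q-\ell+\frac{\epsilon\lambda s^2}{40}-\tfrac\lambda2(r^2+\tau^2).
$$
Since $P_k\le q/2-\ell+\lambda s^2/2$, inequality (22) implies
$$
\mathcal D_k-\frac\epsilon{40}P_k\ge\frac q2+\frac{\epsilon\lambda s^2}{80}-\Big(1-\frac\epsilon{40}\Big)\ell-\frac\lambda2(r^2+\tau^2)\ge-E .
$$
Thus $P_{k+1}\le(1-\alpha\epsilon/40)P_k+\alpha E$. As $P_0\le\hat g(x_0)$,
$$
P_k\le e^{-\alpha\epsilon k/40}\hat g(x_0)+40E/\epsilon. \tag{23}
$$

**5°.** Inequality (21) implies $\lambda s^2\le q/2+2\lambda\bar v$. Using (22) and $\lambda'\ge0.9\lambda$, we get
$$
P_k+E\ge\frac q4+0.45\lambda\bar v-\frac{\lambda s^2}{80}\ge\frac{q+2\lambda\bar v}5 .
$$
Hence both $q$ and $\lambda s^2$ are at most $5(P_k+E)$. By (19),
$$
\|h\|_\Sigma^2\le13q+\mu s^2\lesssim\epsilon^{-2}(P_k+E).
$$
Substituting (23) and the values of $\lambda$, $\alpha$ and $E$ gives (13). $\square$

### A.6 Proofs for Section 4

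We write $P_V$ for the orthogonal projector onto a subspace $V$. Both proofs use the following two facts.

**Lemma A.2.** *Let $u$ be a random unit vector, and suppose that the joint law of $(u,Y_1,\dots,Y_d)$ is invariant under simultaneous orthogonal transformations. Let $V=\operatorname{span}(Y_1,\dots,Y_d)$. If the unit vector $v$ is a function of $Y_1,\dots,Y_d$ and of independent randomness, then*
$$
\mathrm{Prob}\{|\langle v,u-P_Vu\rangle|\ge t\}\le2e^{-(n-d)t^2/2}.
$$

**Proof.** Given the $Y_i$, the law of $u-P_Vu$ is rotation invariant in $V^\perp$, and its norm is at most one. Apply the standard bound on the measure of a spherical cap. $\square$

**Lemma A.3.** *Let $y_1,\dots,y_M$ be independent uniform unit vectors, let $1\le t<\sqrt n$, and put $p=\frac12\mathrm{Prob}\{\mathcal N(0,1)\ge t/\sqrt{1-t^2/n}\}$. With probability at least $1-(3\sqrt n)^ne^{-Mp}$,*
$$
\max_j\langle v,y_j\rangle\ge(t-1)/\sqrt n\quad\text{for every unit }v .
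$$

**Proof.** Represent $y_j$ as a normalized Gaussian vector. Since $\mathrm{Prob}\{\chi^2_{n-1}\le n\}\ge\frac12$, we have $\mathrm{Prob}\{\langle v,y_j\rangle\ge t/\sqrt n\}\ge p$ for each fixed unit $v$. Take a union bound over an $n^{-1/2}$-net of the sphere with at most $(3\sqrt n)^n$ points. $\square$

Note that $p=\exp\{-(1+o(1))t^2/2\}$ when $t\to\infty$ and $t^2/n\to0$.

In both constructions $\mathcal K$ lies on a sphere centered at the origin, so $\Pi(v)$ maximizes $\langle v,\cdot\rangle$ over $\mathcal K$. Ties are broken in a fixed order which begins with the points built from $y_1,\dots,y_M$. A zero query then always returns the first of these points, and nonzero queries may be normalized to unit length.

**Proof of Theorem 4.1.** Asymptotic notation refers to $D\to\infty$ with $\epsilon$ fixed, uniformly in the other parameters.

**1°.** Let $M=\lfloor e^{(1-\epsilon/8)D}\rfloor$, and let $u,y_1,\dots,y_M$ be independent uniform unit vectors. Set
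$$
x_*=\rho u,\qquad\mathcal K'=\{\rho y_1,\dots,\rho y_M\},\qquad\mathcal K=\mathcal K'\cup\{x_*\},\qquad\Sigma=uu^T+\kappa(I-uu^T).
$$
Put $s_j=\langle y_j,u\rangle$. With probability $1-o(1)$ we have $\max_js_j\le2\sqrt{D/n}=o(1)$. For suitable unit vectors $y_j'\perp u$,
$$
\frac{y_j-u}{\|y_j-u\|}=\sqrt{\tfrac{1+s_j}2}\,y_j'-\sqrt{\tfrac{1-s_j}2}\,u .
$$
Hence, for large $D$,
$$
w_0\le1+\sqrt{(1+o(1))\ln(M+1)}\le\sqrt D .
$$

Apply Lemma A.3 with $t=(1-\epsilon/8)\sqrt{2D}$. Here $t^2/n\le2/D$ and $Mp=\exp\{\frac\epsilon8(1-\frac\epsilon8)D-o(D)\}$, while $n\le e^{\sqrt D}$. So, with probability $1-o(1)$,
$$
\sqrt n\,\max_j\langle v,y_j\rangle\ge\big(1-\epsilon/8-o(1)\big)\sqrt{2D}\quad\text{for all unit }v. \tag{24}
$$

**2°.** The response vector $\eta\sim\mathcal N(0,(\rho^2+\sigma^2)I_N)$ is independent of $u$. Given $(u,\eta)$, the regressors are independent and Gaussian, with
$$
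\text{mean }\ \frac{\rho\eta_i}{\rho^2+\sigma^2}u\quad\text{and covariance }\ \vartheta^2uu^T+\kappa(I-uu^T),\qquad\vartheta^2=\frac{\sigma^2}{\rho^2+\sigma^2}\le1 .
$$
Multiply the design matrix on the left by an orthogonal matrix which depends only on $\eta$ and has first row $\eta^T/\|\eta\|$. The new rows can be represented as
$$
\psi=bu+\sqrt\kappa\,\gamma_1\qquad\text{and}\qquad\sqrt{\kappa-\vartheta^2}\,\gamma_i+\vartheta\tilde\gamma_i,\quad i=2,\dots,N .
$$
Here the $\gamma_i\sim\mathcal N(0,I-uu^T)$ and $\tilde\gamma_i\sim\mathcal N(0,I)$ are independent given $u$, and $b=\rho\|\eta\|/(\rho^2+\sigma^2)+\vartheta\xi'$ with an independent standard normal $\xi'$. By (14),
$$
|b|\le\sqrt{(2-\epsilon)\kappa D}+O_P(1).
$$

Let $V=\operatorname{span}(\psi,\gamma_2,\dots,\gamma_N)$, and let $\psi'$ be the component of $\psi$ orthogonal to $\gamma_2,\dots,\gamma_N$. Since $u\perp\gamma_i$, we have $\|P_Vu\|=|b|/\|\psi'\|$. Moreover, $\|\psi'\|^2-b^2$ is distributed as $\kappa\chi^2_{n-N}$, and $N/n\le1/D$. Therefore
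$$
\sqrt n\,\|P_Vu\|\le\big(1-\epsilon/4+o_P(1)\big)\sqrt{2D}. \tag{25}
$$

**3°.** Run the algorithm on the true observations, but answer its queries by projecting onto $\mathcal K'$. Condition on $(\eta,b)$. Each normalized query, and the normalized output, is then a function of $\psi,\gamma_2,\dots,\gamma_N$ and of independent randomness.

By Lemma A.2, each such vector $v$ satisfies $\sqrt n\,|\langle v,u-P_Vu\rangle|\le\frac\epsilon{16}\sqrt{2D}$, except with probability $2\exp\{-(1-1/D)\epsilon^2D/256\}$. A union bound and (25) show that, with probability $1-o(1)$, all of them satisfy
$$
\sqrt n\,|\langle v,u\rangle|\le\big(1-3\epsilon/16+o(1)\big)\sqrt{2D}.
$$
By (24), $x_*$ is then not a nearest point to any nonzero query. So the run coincides with the run using $\mathcal K$. The same bound applied to the output gives $\|\hat x-x_*\|^2\ge\rho^2(1-2D/n)$, which also holds if $\hat x=0$.

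Thus, with probability $1-o(1)$, the instance satisfies $w_0^2\le D$ and the error is at least $0.9\rho$. Averaging over the instance completes the proof. $\square$

**Proof of Theorem 4.2.** Extra observations can be ignored, so we take $N=\lfloor n^{1/3}\rfloor$. We may also assume that exactly $k$ queries are made. Asymptotic notation now refers to $n\to\infty$ with $k$ fixed.

**1°.** Let $u_0,\dots,u_k$ be a uniformly random orthonormal frame, and let $y_1,\dots,y_M$ be independent uniform unit vectors, with $M=n^3$. Set
$$
\mathcal K=\{y_1,\dots,y_M,\pm u_0,\dots,\pm u_k\},\qquad x_*=u_0,
$$
$$
\Sigma=ff^T+k(I-u_0u_0^T),\qquad f=\sum_{l=0}^k\Big(1+\frac lk\Big)u_l .
$$
Then $w_0^2\le2\ln|\mathcal K|\le7\ln n$ for large $n$. Since $\|f-u_0\|^2\le4k$, we have $\Sigma\preceq6kI$. For $x=su_0+y$ with $y\perp u_0$,
$$
\|x\|^2\le2\langle f,x\rangle^2+(8k+1)\|y\|^2\le9\|x\|_\Sigma^2 .
$$
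So the condition number is at most $54k$. Lemma A.3 with $t=\sqrt{2\ln n}$ shows that, with probability $1-o(1)$,
$$
\max_i\langle v,y_i\rangle\ge\sqrt{\ln n/n}\quad\text{for all unit }v. \tag{26}
$$

The regressors have the form $\phi_i=\eta_if+\sqrt k\,\gamma_i$, with independent $\eta_i\sim\mathcal N(0,1)$ and $\gamma_i\sim\mathcal N(0,I-u_0u_0^T)$. Rotating the rows as in the previous proof, we may take the data to be $\eta$, $\psi=\|\eta\|f+\sqrt k\,\gamma_1$, and $\gamma_2,\dots,\gamma_N$. We have
$$
b_l:=\langle\psi,u_l\rangle=\sqrt N\,\big(1+l/k+o_P(1)\big). \tag{27}
$$

**2°.** Number the queries in decreasing order, $j=k,\dots,1$, and regard the output as query $j=0$. Consider the run in which query $j\ge1$ is answered by projecting onto $\{y_1,\dots,y_M,\pm u_j,\dots,\pm u_k\}$.

Fix $j$, and let $v$ be the normalized query. It depends only on the data, the $y_i$, the vectors $u_{j+1},\dots,u_k$ and the algorithm's randomness. Let $V=\operatorname{span}(\psi,u_{j+1},\dots,u_k)$, and let $\psi'$ be the component of $\psi$ orthogonal to $u_{j+1},\dots,u_k$. Then $\|\psi'\|\ge(1-o_P(1))\sqrt{kn}$, and for $l\le j$
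$$
P_Vu_l=b_l\psi'/\|\psi'\|^2,\qquad\|P_Vu_l\|=O_P\big(\sqrt{N/n}\big).
$$
We claim that $\tilde u_l=u_l-P_Vu_l$ satisfies
$$
\langle v,\tilde u_l\rangle=O_P(n^{-1/2}),\qquad0\le l\le j. \tag{28}
$$
We prove this by applying Lemma A.2, conditionally on $\eta$, to a space $V'\supset V$. It then remains to check that $\|P_{V'}\tilde u_l\|=O_P(N/n)$, since $N/n=o(n^{-1/2})$.

For $l\ge1$, take $V'=V+\operatorname{span}(u_0)$. The lemma applies because $\gamma_2,\dots,\gamma_N$ are functions of $u_0$ and of independent Gaussian vectors. Since $u_l\perp u_0$,
$$
\|P_{V'}\tilde u_l\|=\frac{|\langle P_Vu_l,P_Vu_0\rangle|}{\|\tilde u_0\|}=O_P(N/n).
$$

For $l=0$, take $V'=V+\operatorname{span}(\gamma_2,\dots,\gamma_N)$, and let $\Gamma=[\gamma_2,\dots,\gamma_N]$. Given the frame and $\psi$, the columns of $\Gamma$ are independent standard Gaussian vectors in $u_0^\perp$. Hence
$$
\|\Gamma^T\tilde u_0\|=\|\Gamma^TP_Vu_0\|=O_P(N/\sqrt n).
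$$
The projection of $\Gamma$ onto the orthogonal complement of $V+\operatorname{span}(u_0)$ is a standard Gaussian matrix with at least $n-k-2$ rows. So the least singular value of $P_{V^\perp}\Gamma$ is at least $\sqrt n/2$ with probability $1-o(1)$. It follows that $\|P_{V'}\tilde u_0\|=O_P(N/n)$, and (28) is proved.

**3°.** By (28), for $l\le j$,
$$
\langle v,u_l\rangle=b_l\,\frac{\langle v,\psi'\rangle}{\|\psi'\|^2}+O_P(n^{-1/2}).
$$
With (27), this gives, for every $l<j$,
$$
|\langle v,u_j\rangle|\ge\Big(1+\frac1{3k}\Big)|\langle v,u_l\rangle|-O_P(n^{-1/2}).
$$
Suppose that $u_l$ or $-u_l$ is a nearest point of $\mathcal K$ to $v$ for some $l<j$. Then $|\langle v,u_l\rangle|\ge|\langle v,u_j\rangle|$, and (26) gives $|\langle v,u_l\rangle|\ge\sqrt{\ln n/n}$. By the last display, this event has probability $o(1)$. There are at most $k^2$ pairs $(l,j)$, so the run coincides with the true run with probability $1-o(1)$.

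Finally, the case $j=0$ shows that a nonzero output satisfies $\langle\hat x/\|\hat x\|,u_0\rangle=o_P(1)$. Hence $\|\hat x-x_*\|\ge1-o_P(1)$. Averaging over the instance completes the proof. $\square$

## References

[1] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[2] A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *NeurIPS*, 2012.

[3] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. *NeurIPS*, 2017.

[4] S. Bahmani, P. Boufounos, B. Raj. Learning model-based sparsity via projected gradient descent. *IEEE Trans. Inform. Theory*, 2016.

[5] K. Balasubramanian, S. Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high-dimensionality and saddle-points. arXiv:1809.06474.

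[6] R. F. Barber, W. Ha. Gradient descent with non-convex constraints: local concavity determines convergence. *Information and Inference*, 2018.

[7] T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inform. Theory*, 2011.

[8] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[9] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

[10] M. Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. *J. Optim. Theory Appl.*, 2019.

[11] D. Garber, N. Wolf. Frank–Wolfe with a nearest extreme point oracle. *COLT*, 2021.

[12] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$. *Geometric Aspects of Functional Analysis*, 1988.

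[13] E. Hazan, E. Minasyan. Faster projection-free online learning. *COLT*, 2020.

[14] C. Hegde. Algorithmic aspects of inverse problems using generative models. *Allerton Conference*, 2018.

[15] D. Hsu, S. Sabato. Heavy-tailed regression with a generalized median-of-means. *ICML*, 2014.

[16] P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

[17] A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

[18] A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.

[19] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 2005.

[20] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

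[21] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

[22] I. Lee, X. Xu, Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

[23] H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 2020.

[24] C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. *IEEE Trans. Inform. Theory*, 2016.

[25] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[26] S. Oymak, B. Recht, M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory*, 2018.

[27] V. Shah, C. Hegde. Solving linear inverse problems using GAN priors: an algorithm with provable guarantees. *ICASSP*, 2018.

[28] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

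[29] R. van Handel. On the subgaussian comparison theorem. arXiv preprint, 2025.

[30] Y. Wang, S. Du, S. Balakrishnan, A. Singh. Stochastic zeroth-order optimization in high dimensions. *AISTATS*, 2018.

[31] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
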